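# Perfectly Secure Distributed Multi-User Secret Sharing on Quantum Nodes: Storage Overhead One at the Maximum Number of Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed multi-user secret sharing, $m$ independent secrets are stored on $n$ nodes, and each user recovers one secret from its own subset of the nodes. Soleymani and Mahdavifar attained storage overhead one under weak secrecy and proved that perfect secrecy rules this out when $m>n$. We study how far their results can be improved when the nodes hold entangled quantum systems and the secrets remain classical. When the access sets are all the $k$-subsets of the nodes and $k\le n/2$, we construct a perfectly secure, zero-error protocol with storage overhead exactly one. This includes the maximum number of users, $\binom n{\lfloor n/2\rfloor}$, for which the best classical overhead tends to two. For the access structure of all $k$-subsets and every $1\le k<n$, we determine the whole trade-off between classical and quantum storage. Finally, for all sufficiently large $n$ and every $m\le\binom n{\lfloor n/2\rfloor}$, we give an access structure on which perfect secrecy and overhead one hold together. The constructions use sufficiently large fields and secrets of a suitable finite length.

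**Index Terms.** Secret sharing, distributed storage, multi-user security, graph states

## I. Introduction

A secret sharing scheme [1], [2] hides data by mixing it with randomness, and this randomness takes up storage. When one storage system serves many users, the cost can be reduced by letting the data of one user mask the data of another.

Soleymani and Mahdavifar [3] formalized this setting through *distributed secret sharing protocols* (DSSPs). They showed that $n$ nodes can serve at most $\binom n{\lfloor n/2\rfloor}$ users. Under *weak* secrecy, which protects each secret separately, they served this many users with no redundancy. Under *perfect* secrecy, which protects the other users' secrets jointly, their protocol stores $\lfloor n/2\rfloor$ symbols per secret symbol. They proved that some redundancy is necessary once there are more users than nodes [3, Appendix B], and asked for the trade-off between secrecy and storage.

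The reason for their impossibility result is that, without redundancy, every stored symbol is a function of the secrets. Whatever a user sees is then information about the secrets. Quantum storage escapes this argument, since a part of a pure state can be random even when the whole state is determined. In this paper we show that entanglement can replace all of the redundancy, and that it can do so up to the maximum number of users.

### A. System model

There are $n$ nodes and $m\ge2$ users. User $j$ has an *access set* $A_j\subseteq[n]$ and a secret $s_j\in\mathbb F_q^L$. The secrets are independent and uniform. We write $\mathbf s=(s_1,\dots,s_m)$, and $\mathbf s_{-j}$ for this vector without $s_j$. Node $i$ holds $Y_i=(K_i,Q_i)$, where $K_i$ is a finite classical register and $Q_i$ is a finite-dimensional quantum register. Either may be trivial. For $B\subseteq[n]$, let $Y_B=(Y_i)_{i\in B}$, and similarly for $K_B$ and $Q_B$.

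**Definition 1.** A DSSP assigns to each $\mathbf s$ a state $\rho^{\mathbf s}$ of $Y_{[n]}$ such that, for every $j$, some measurement of $Y_{A_j}$ returns $s_j$ with probability one. The DSSP is

i) *perfectly secure* if, for every $j$, the reduced state of $Y_{A_j}$ depends only on $s_j$;

ii) *secure against* $B\subseteq[n]$ if the reduced state of $Y_B$ depends only on the secrets $s_j$ with $A_j\subseteq B$;

iii) *classical* if every $Q_i$ is trivial.

Given correctness, perfect secrecy is equivalent to $H(\mathbf s_{-j}\mid Y_{A_j})=H(\mathbf s_{-j})$, which is the condition used in [3]. It forces the access sets to form a Sperner family, that is, none contains another. For a Sperner family, perfect secrecy is the same as security against every $A_j$. As in [3], we do not consider users who corrupt the stored data.

Logarithms and entropies are taken to base $q^L$, so each secret has entropy one. Let $c_i=\log|K_i|$ and $w_i=\log\dim Q_i$. For any quantity indexed by nodes, we use notation such as $c(B)=\sum_{i\in B}c_i$. The classical, quantum and total *storage overheads* are

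$$\mathrm{SO}_{\rm c}=\frac{c([n])}m,\qquad \mathrm{SO}_{\rm q}=\frac{w([n])}m,\qquad \mathrm{SO}=\mathrm{SO}_{\rm c}+\mathrm{SO}_{\rm q}.$$

Thus a qubit is charged as one bit, and all entanglement between the nodes counts as storage. The Holevo bound gives $\mathrm{SO}\ge1$ even without secrecy.

We denote by $\mathscr A_{n,k}$ the access structure consisting of all $k$-subsets of $[n]$, where $1\le k<n$. For this structure, $m=\binom nk$, and we put

$$\sigma=\Bigl(1-\frac1m\Bigr)\frac n{n-k}.\tag{1}$$

This is the least overhead of a perfectly secure classical DSSP on $\mathscr A_{n,k}$, as follows from the capacity region of Wu, Liu and Kang [5].

### B. Main Results

For every $k\le n/2$, we construct a perfectly secure DSSP on $\mathscr A_{n,k}$ with $\mathrm{SO}=1$ (Theorem 9). The dealer uses no randomness, and secrets of $kn$ bits suffice. The protocol is in fact secure against every set of at most $n/2$ nodes. For $k\ge3$, this threshold cannot be raised at overhead one.

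We then determine all achievable combinations of classical and quantum storage on $\mathscr A_{n,k}$, for every $1\le k<n$ (Theorem 11). Under perfect secrecy, the closure of the achievable set is given by

$$\frac{\mathrm{SO}_{\rm c}}{\sigma}+\frac{\mathrm{SO}_{\rm q}}{\max\{1,\sigma/2\}}\ge1.$$

Hence quantum storage halves the optimal classical overhead, unless it first reaches the Holevo bound. No access structure allows a gain larger than a factor of two (Corollary 3).

Finally, for all sufficiently large $n$ and every $m\le\binom n{\lfloor n/2\rfloor}$, we obtain perfect secrecy with $\mathrm{SO}=1$ on a suitably chosen access structure (Theorem 15). Its access sets have size $k$, the least integer with $m\le\binom nk$, as in the weakly secure protocols of [3, Section V].

In all of these protocols, a user can read its secret by downloading $L$ classical symbols from each of its nodes, without disturbing the stored state. To do so, it first sends entangled probes to those nodes, which process them locally. This upload is a cost that classical protocols do not have.

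### C. Graph States and Related Works

A *qudit* is a quantum system with an orthonormal basis indexed by $\mathbb F_q$. Fix a nontrivial additive character $\chi$ of $\mathbb F_q$, a set $V$ of qudits, and a symmetric matrix $\Gamma\in\mathbb F_q^{V\times V}$ with zero diagonal. Let $\gamma(\mathbf z)=\sum_{\{u,v\}}\Gamma_{uv}z_uz_v$, summed over unordered pairs. The *graph states*

$$|\psi_{\mathbf y}\rangle=q^{-|V|/2}\sum_{\mathbf z\in\mathbb F_q^V}\chi\bigl(\gamma(\mathbf z)+\mathbf y\cdot\mathbf z\bigr)|\mathbf z\rangle,\qquad \mathbf y\in\mathbb F_q^V,$$

form an orthonormal basis.

Define $P(\mathbf a,\mathbf b)|\mathbf z\rangle=\chi(\mathbf b\cdot\mathbf z)|\mathbf z+\mathbf a\rangle$. Each such operator is a tensor product of single-qudit unitaries. Those with $\mathbf a,\mathbf b$ supported on a given set of qudits span all operators on that set. Since $\gamma(\mathbf z+\mathbf a)=\gamma(\mathbf z)+\gamma(\mathbf a)+(\Gamma\mathbf a)\cdot\mathbf z$, summing over $\mathbf z$ gives

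$$\langle\psi_{\mathbf y}|P(\mathbf a,\mathbf b)|\psi_{\mathbf y}\rangle=\begin{cases}\chi(-\gamma(\mathbf a)-\mathbf y\cdot\mathbf a)&\text{if }\mathbf b=\Gamma\mathbf a,\\0&\text{otherwise.}\end{cases}\tag{2}$$

For classical DSSPs, Khalesi, Mirmohseni and Maddah-Ali [4] found the capacity region under weak secrecy, and Wu, Liu and Kang [5] found it under perfect secrecy. Several secrets per user are treated in [6]. We use [5, Theorem 1 and Section V] in the following form, obtained by splitting each node into one-symbol nodes. If $q>m$ and node $i$ holds $h_i$ symbols of $\mathbb F_q$, then a perfectly secure classical DSSP with secrets in $\mathbb F_q^L$ exists if and only if

$$L|S|\le h\Bigl(\bigcup_{j\in S}A_j\setminus A_l\Bigr)\quad\text{for all }l\in[m],\ S\subseteq[m]\setminus\{l\}.\tag{3}$$

The passage from a matching to a nonvanishing determinant in Lemma 5 also follows [5].

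Gottesman [7, Section IV] observed that superdense coding can halve the shares of a single classical secret, and proved that no larger saving is possible. Our case $k=2$ amounts to using his Bell-state example once per user, and Lemma 1 is a multi-user form of his bound. Matsumoto [8] used stabilizer codes to store one classical secret with no redundancy while hiding it from a constant fraction of the shares. Sun and Jafar [9] studied the distributed storage of a quantum message. Graph states were applied to secret sharing by Markham and Sanders [10], and linear-algebraic criteria for their entanglement and access structures appear in [11], [12].

Single-secret schemes do not give our results. In $\mathscr A_{n,k}$, any $k-1$ nodes of an access set are visible to another user. Sharing each secret separately therefore costs an overhead of at least $k/2$, by [7, Theorem 10]. To do better, the shares of different users must be entangled, while each user must still decode from its own nodes. Our main new ingredient is a rule for which shares to entangle, together with a proof that this rule leaves enough entanglement across every required cut.

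## II. Lower Bounds on the Storage Overhead

We use standard properties of von Neumann entropy [13]. The conditional entropy of a quantum register of dimension $d$ lies in $[-\log d,\log d]$. It is nonnegative if the register, or the system conditioned on, is classical. For $X\subseteq[n]$, let $g(X)$ be the number of users with $A_j\subseteq X$.

**Lemma 1.** If a DSSP is secure against $B$, and $C$ is disjoint from $B$, then

$$g(B\cup C)-g(B)\le c(C)+2w(C),\tag{4}$$

$$g(B\cup C)-g(B)+g(C)\le2c(C)+2w(C).\tag{5}$$

*Proof.* Correctness and data processing give $I(\mathbf s;Y_X)\ge g(X)$ for every $X$. Security gives $I(\mathbf s;Y_B)\le g(B)$. The left side of (4) is therefore at most

$$I(\mathbf s;Y_C\mid Y_B)=I(\mathbf s;K_C\mid Y_B)+I(\mathbf s;Q_C\mid Y_B,K_C)\le c(C)+2w(C).$$

The left side of (5) is at most $I(\mathbf s;Y_C\mid Y_B)+I(\mathbf s;Y_C)$, which equals

$$H(Y_C\mid Y_B)+H(Y_C)-\bigl[H(Y_C\mid Y_B,\mathbf s)+H(Y_C\mid\mathbf s)\bigr].$$

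The bracket is nonnegative by the Araki–Lieb inequality applied to each $\rho^{\mathbf s}$. Each of the other two terms is at most $c(C)+w(C)$. ∎

Inequality (4) alone would allow a small amount of quantum storage to remove the redundancy of a mostly classical protocol. The next bound excludes this on $\mathscr A_{n,k}$.

**Lemma 2.** Every perfectly secure DSSP satisfies

$$m-1\le\frac1m\sum_{j=1}^mc([n]\setminus A_j)+\Bigl(1-\frac1m\Bigr)w([n]).\tag{6}$$

*Proof.* Write $K=K_{[n]}$, $Q=Q_{[n]}$ and $\eta=H(\mathbf s\mid K)$. All secrets can be recovered from $(K,Q)$, so $\eta=I(\mathbf s;Q\mid K)\le w([n])$.

Perfect secrecy gives $I(\mathbf s_{-j};K_{A_j}\mid s_j)=0$. Hence

$$m-1-H(\mathbf s_{-j}\mid K,s_j)=I(\mathbf s_{-j};K\mid s_j)\le c([n]\setminus A_j).$$

By subadditivity,

$$\sum_jH(\mathbf s_{-j}\mid K,s_j)=m\eta-\sum_jH(s_j\mid K)\le(m-1)\eta.$$

Averaging the preceding inequality over $j$ proves (6). ∎

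**Corollary 3.** Suppose an access structure has a perfectly secure DSSP with overheads $(\mathrm{SO}_{\rm c},\mathrm{SO}_{\rm q})$. For every $\epsilon>0$, it has a perfectly secure classical DSSP with overhead at most $\mathrm{SO}_{\rm c}+2\,\mathrm{SO}_{\rm q}+\epsilon$.

*Proof.* For $l\notin S$, apply (4) with $B=A_l$ and $C=\bigcup_{j\in S}A_j\setminus A_l$. This gives $|S|\le c(C)+2w(C)$. Thus (3) holds for secrets of any length $L'$, with $h_i=\lceil L'(c_i+2w_i)\rceil$. Take $L'$ large. ∎

## III. DSSP from a Graph State

In this section the access structure is arbitrary. We describe a protocol that is always correct, and reduce its secrecy to a matching problem.

**Definition 2.** A *layout* is a finite set $V$ of qudits in which each $v$ has an *owner* $o(v)\in[m]$ and a *location* $\nu(v)\in A_{o(v)}$. The set $V_j$ of qudits owned by user $j$ must have at least $L$ elements. Distinct qudits $u,v$ are *compatible* if

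$$\nu(u),\ \nu(v)\in A_{o(u)}\cap A_{o(v)}.$$

Let $x_{j,i}$ be the number of qudits of user $j$ at node $i$, and let $x_j(X)=\sum_{i\in X}x_{j,i}$. Given a layout and a field with $q\ge\max_j|V_j|$, we define a protocol, called the G-DSSP, as follows.

i) Fix a symmetric matrix $\Gamma$ whose nonzero entries occur only at compatible pairs.

ii) For each $j$, fix an $L\times|V_j|$ Vandermonde matrix $G_j$ with distinct evaluation points. Any $L$ of its columns are independent.

iii) Independently for each $j$, the dealer draws $\mathbf y_{V_j}$ uniformly among the solutions of $G_j\mathbf y_{V_j}=s_j$.

iv) The dealer prepares $|\psi_{\mathbf y}\rangle$ and places each qudit at its location.

The overhead is $\mathrm{SO}=\mathrm{SO}_{\rm q}=|V|/(mL)$. If every user owns exactly $L$ qudits, then $\mathrm{SO}=1$ and step iii) is deterministic.

**Lemma 4.** In the G-DSSP, user $j$ can recover $s_j$ with certainty from the nodes in $A_j$, leaving the stored state unchanged. It can do so by sending $|V_j|$ probe qudits to each of these nodes and receiving $L$ symbols of $\mathbb F_q$ from each.

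*Proof.* Let $v\in V_j$, let $\mathbf 1_v$ be the corresponding unit vector, and put $P_v(\lambda)=P(\lambda\mathbf 1_v,\lambda\Gamma\mathbf 1_v)$ for $\lambda\in\mathbb F_q$. By compatibility, this unitary acts only on nodes in $A_j$. Its expectation in (2) has modulus one, so

$$P_v(\lambda)|\psi_{\mathbf y}\rangle=\chi(-\lambda y_v)|\psi_{\mathbf y}\rangle.$$

The eigenvalue can be read by Shor's cat-state method [14]. The user prepares $q^{-1/2}\sum_\lambda|\lambda,\dots,\lambda\rangle$ and sends one qudit to each node in $A_j$. Each node applies its tensor factor of $P_v(\lambda)$, controlled by the value $\lambda$ of its probe. The stored state is unchanged, and the probes become

$$q^{-1/2}\sum_\lambda\chi(-\lambda y_v)|\lambda,\dots,\lambda\rangle.$$

Node $i$ measures its probe in the basis $\{q^{-1/2}\sum_\lambda\chi(-\lambda f)|\lambda\rangle:f\in\mathbb F_q\}$ and obtains $f_{i,v}$. Only outcomes with $\sum_if_{i,v}=y_v$ have nonzero amplitude. After this has been done for all $v\in V_j$, node $i$ returns $G_j(f_{i,v})_{v\in V_j}$. The answers sum to $s_j$. ∎

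We turn to secrecy. Fix $B\subseteq[n]$, and from now on write $C=[n]\setminus B$. A user is *crossing* if its access set meets both $B$ and $C$. For such a user, put

$$\delta_j=\max\{0,\ L-x_j(C)\}.$$

Since $|V_j|\ge L$, we have $\delta_j\le x_j(B)$, with equality if $|V_j|=L$.

**Definition 3.** The set $B$ is *matched* if one can select $\delta_j$ qudits of each crossing user $j$, all located in $B$, and pair all the selected qudits with distinct compatible qudits located in $C$.

**Lemma 5.** Let $\mathscr B$ be a collection of matched sets. If $q>|\mathscr B|$ and $q\ge\max_j|V_j|$, then some choice of $\Gamma$ makes the G-DSSP secure against every $B\in\mathscr B$.

*Proof.* Fix $B\in\mathscr B$. For a crossing user $j$, let $W_j$ consist of the vectors in the row space of $G_j$ that vanish on the qudits located in $C$. Since any $L$ columns of $G_j$ are independent, $W_j$ has dimension $\delta_j$, and its members are determined by their entries at the $\delta_j$ selected qudits. Regard $W=\bigoplus_jW_j$ as a subspace of $\mathbb F_q^V$.

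We first show that the protocol is secure against $B$ provided that

$$\text{no nonzero }\mathbf a\in W\text{ has }\Gamma\mathbf a\text{ vanishing on all qudits located in }C.\tag{7}$$

The state of $Y_B$ is determined by the numbers $\operatorname{tr}(\rho^{\mathbf s}P(\mathbf a,\mathbf b))$ with $\mathbf a,\mathbf b$ supported on qudits located in $B$. Average (2) over the dealer's choice of $\mathbf y$. The result is zero for all $\mathbf s$ unless $\mathbf b=\Gamma\mathbf a$ and, for every $j$, we have $\mathbf a_{V_j}=G_j^T\mathbf r_j$ for some $\mathbf r_j\in\mathbb F_q^L$. In that case it equals

$$\chi\Bigl(-\gamma(\mathbf a)-\sum_j\mathbf r_j\cdot s_j\Bigr).\tag{8}$$

For such an $\mathbf a$, write $\mathbf a=\mathbf a'+\mathbf a''$, where $\mathbf a'\in W$ and $\mathbf a''$ is supported on qudits of users with $A_j\subseteq B$. Every qudit compatible with one of the latter is located in $B$, so $\Gamma\mathbf a''$ vanishes in $C$. The same holds for $\Gamma\mathbf a=\mathbf b$, and hence for $\Gamma\mathbf a'$. By (7), $\mathbf a'=0$. Thus (8) involves only secrets with $A_j\subseteq B$, as required.

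It remains to choose $\Gamma$. Use one indeterminate $\Gamma_{uv}=\Gamma_{vu}$ for each compatible pair. Let $T$ be the set of qudits in $C$ used in Definition 3, so that $|T|=\dim W$. Fix a basis of $W$, and let $D_B$ be the determinant of the map

$$W\to\mathbb F_q^T,\qquad\mathbf a\mapsto(\Gamma\mathbf a)_T,$$

with $D_B=1$ if $W=0$.

Only indeterminates $\Gamma_{uv}$ with $u$ located in $B$ and $v\in T$ occur, and each occurs only in row $v$. Hence $D_B$ has degree at most one in each indeterminate. Setting $\Gamma_{uv}=1$ on the pairs of Definition 3, and $0$ elsewhere, turns the map into restriction to the selected qudits, which is injective. Therefore $D_B$ is a nonzero polynomial.

The product $\prod_{B\in\mathscr B}D_B$ is nonzero and has degree less than $q$ in each indeterminate. It takes a nonzero value at some point over $\mathbb F_q$, and there (7) holds for every $B\in\mathscr B$. ∎

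The matching involves the qudits of all users, whose number can be exponential in $n$. The next lemma gives a sufficient condition with only one inequality per pair of nodes. Put $\theta_j=\delta_j/x_j(B)\le1$, with $\theta_j=0$ if $\delta_j=0$.

**Lemma 6.** The set $B$ is matched if, for all $i\in B$ and $i'\in C$,

$$\sum_{j:\ i,i'\in A_j}\left(\frac{x_{j,i'}}{|A_j\cap B|}-\frac{\theta_jx_{j,i}}{|A_j\cap C|}\right)\ge0.\tag{9}$$

*Proof.* Form a flow network with the following arcs:

- from the source to each crossing user $j$, with capacity $\delta_j$;
- from $j$ to each of its qudits $u$ located in $B$, with capacity one;
- from such a qudit $u$ to each pair $(\nu(u),i')$ with $i'\in A_{o(u)}\cap C$, with unlimited capacity;
- from each pair $(i,i')\in B\times C$ to each qudit $v$ with $\nu(v)=i'$ and $i\in A_{o(v)}$, with unlimited capacity;
- from each such $v$ to the sink, with capacity one.

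Send $\theta_j$ units through every qudit of user $j$ in $B$, and split them equally among its $|A_j\cap C|$ outgoing arcs. Let every qudit of a crossing user $j$ in $C$ reserve a $1/|A_j\cap B|$ share of its capacity for each incoming arc. Inequality (9) says that the capacity reserved for $(i,i')$ is at least the flow arriving there. Thus a flow of value $\sum_j\delta_j$ exists.

By the integrality theorem for flows, an integral flow has the same value. Decompose it into unit paths. Each qudit lies on at most one path, and exactly $\delta_j$ paths pass through user $j$. If a path contains $u\to(i,i')\to v$, then both owners have $i$ and $i'$ in their access sets, so $u$ and $v$ are compatible. ∎

**Corollary 7.** On $\mathscr A_{n,k}$, suppose every user has the same number $t$ of qudits at each of its nodes. Then $B$ is matched if

$$\sum_{j\text{ crossing}}\bigl(x_j(C)-\delta_j\bigr)\ge0.\tag{10}$$

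*Proof.* By symmetry under permutations of $B$ and of $C$, the left side of (9) is the same for all pairs $(i,i')$. Its sum over all pairs is the left side of (10). ∎

**Example III.1.** Let $n=6$, $k=L=3$ and $t=1$. There are $20$ users, with $60$ secret symbols and $60$ qudits. Take $B=\{1,2,3\}$, and let $i^+$ denote the cyclic successor of $i$ within $B$ or within $C$.

The crossing access sets are $\{i,i^+,i'\}$ and $\{i^+,i',i'^+\}$, for $i\in B$ and $i'\in C$. The first has two qudits in $B$ and only one in $C$, so it needs help from another user. Pair its qudit at $i$ with its own qudit at $i'$, and its qudit at $i^+$ with the second user's qudit at $i'$. Then pair the second user's qudits at $i^+$ and $i'^+$.

This shows that $B$, and by symmetry every access set, is matched. Lemma 5 gives perfect secrecy with $\mathrm{SO}=1$ over any field with $q>20$. The best classical overhead is $\sigma=1.9$.

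## IV. DSSPs with Optimal Storage Overhead

Throughout this section, $m=\binom nk$ and the access structure is $\mathscr A_{n,k}$.

### A. DSSP with Storage Overhead One

Take $t=1$ and $L=k$. A crossing user with $|A_j\cap B|=r$ contributes $k-2r$ to (10). For $|B|=e$, the left side of (10) is therefore

$$\Phi(e)=\sum_{r=1}^{k-1}(k-2r)\binom er\binom{n-e}{k-r}.$$

**Lemma 8.** If $e\le n/2$, then $\Phi(e)\ge0$. If $3\le k\le n/2<e<n$, then $\Phi(e)<0$.

*Proof.* Combine the terms $r$ and $k-r$, using $\binom f{k-r}\binom{k-r}r=\binom fr\binom{f-r}{k-2r}$. This gives

$$\Phi(e)=\sum_{\substack{1\le r<k/2\\ r\le\min\{e,n-e\}}}(k-2r)\frac{\binom er\binom{n-e}r}{\binom{k-r}r}\left[\binom{n-e-r}{k-2r}-\binom{e-r}{k-2r}\right].$$

Every bracket is nonnegative if $e\le n/2$, and nonpositive if $e>n/2$. Under the second hypothesis, the term $r=1$ is present, and it is negative because $e-1>n-e-1$ and $e-1\ge k-2\ge1$. ∎

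**Theorem 9.** Let $1\le k\le n/2$, and let $q\ge2^n$ be a prime power. There is a DSSP on $\mathscr A_{n,k}$ with secrets in $\mathbb F_q^k$, a deterministic encoder and $\mathrm{SO}=\mathrm{SO}_{\rm q}=1$ that is secure against every set of at most $n/2$ nodes. In particular, it is perfectly secure.

If $k\ge3$ and $n/2<e<n$, then no DSSP on $\mathscr A_{n,k}$ with $\mathrm{SO}=1$, for any field and secret length, is secure against every set of $e$ nodes.

*Proof.* By Corollary 7 and Lemma 8, every set of at most $n/2$ nodes is matched. There are fewer than $2^n$ such sets, so Lemmas 4 and 5 prove the first statement.

For the second, suppose such a protocol exists. Average (5) over all $B$ of size $e$, with $C=[n]\setminus B$. Since the total storage is $m$,

$$m-\binom ek+\binom{n-e}k\le\frac{2m(n-e)}n=\frac2k\sum_j|A_j\cap C|,$$

where in the last expression $C$ is any fixed set of size $n-e$. A user inside $B$ contributes $0$ to both sides, and a user inside $C$ contributes $2$ to both. A crossing user with $|A_j\cap B|=r$ contributes $1$ on the left and $2(k-r)/k$ on the right. The inequality thus says that $\Phi(e)\ge0$, contradicting Lemma 8. ∎

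**Remark 1.** By Lemma 4, the total download in this protocol is $km$ times the size of a secret. This equals the minimum communication complexity of a classical DSSP with $\binom nk$ users [3, Section III]. The probes are not included in this count.

### B. The Trade-off Between Classical and Quantum Storage

For $k\le n/2$ we have $\sigma<2$. For $n/2<k<n$ we have $\sigma\ge2$, since this is equivalent to $m(2k-n)\ge n$. In the latter range, the random choice in step iii) of the protocol is needed.

**Lemma 10.** If $n/2<k<n$, then over every sufficiently large field there is a perfectly secure DSSP on $\mathscr A_{n,k}$ with $\mathrm{SO}=\mathrm{SO}_{\rm q}=\sigma/2$.

*Proof.* In Corollary 7, take

$$t=n(m-1),\qquad L=2k(n-k)m.$$

Then $kt/L=\sigma/2\ge1$, so this is a layout with the stated overhead.

Let $B$ be an access set. Since $k>n/2$, all the other $m-1$ users are crossing. Moreover, $x_j(C)\le t(n-k)\le L$, so $\delta_j=L-x_j(C)$. Every node lies in $km/n$ access sets. The left side of (10) is therefore

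$$2t(n-k)\frac{km}n-(m-1)L=0.$$

Every access set is matched, and Lemmas 4 and 5 apply. ∎

**Theorem 11.** Let $1\le k<n$. The closure of the set of pairs $(\mathrm{SO}_{\rm c},\mathrm{SO}_{\rm q})$ attained by perfectly secure DSSPs on $\mathscr A_{n,k}$, over all fields and secret lengths, consists of the nonnegative pairs with

$$\frac{\mathrm{SO}_{\rm c}}\sigma+\frac{\mathrm{SO}_{\rm q}}{\max\{1,\sigma/2\}}\ge1.\tag{11}$$

The minimum total overhead is $\max\{1,\sigma/2\}$, and it is attained.

*Proof.* Each node lies outside a fraction $(n-k)/n$ of the access sets. Averaging (4) over $B=A_j$, with $C=[n]\setminus A_j$, gives $\mathrm{SO}_{\rm c}+2\,\mathrm{SO}_{\rm q}\ge\sigma$. Dividing (6) by $m-1$ gives $\mathrm{SO}_{\rm c}/\sigma+\mathrm{SO}_{\rm q}\ge1$. Together these prove (11).

Theorem 9 and Lemma 10 attain $(0,\max\{1,\sigma/2\})$. To attain $(\sigma,0)$, use (3) with $L=n-k$ and $h_i=m-1$. If $\bigcup_{j\in S}A_j\setminus A_l$ has $r$ elements, then

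$$|S|\le\binom{k+r}k-1\le\frac{r(m-1)}{n-k}.$$

The last step holds because the middle expression is convex in $r$, with equality at $r=0$ and $r=n-k$. Hence (3) is satisfied.

Independent copies of the two protocols over a common field, applied to separate parts of the secrets, attain a dense subset of the segment between these points. Adding unused storage gives the rest of the region. The last statement follows because $\sigma\ge1$. ∎

**Corollary 12.** Let $n\ge4$ and $m=\binom n{\lfloor n/2\rfloor}$. Over all access structures, the least overhead of a perfectly secure DSSP is $1$, while that of a perfectly secure classical DSSP is

$$\Bigl(1-\frac1m\Bigr)\frac n{\lceil n/2\rceil}.$$

Every perfectly secure DSSP with these parameters and $\mathrm{SO}=1$ has $\mathrm{SO}_{\rm c}=0$.

*Proof.* By the equality case of Sperner's theorem [15], the access structure is $\mathscr A_{n,k}$ with $k=\lfloor n/2\rfloor$ or $k=\lceil n/2\rceil$. Theorem 11 and its proof give both minima. In either case $km>n$, so $\sigma>1$. Then (11) and $\mathrm{SO}_{\rm c}+\mathrm{SO}_{\rm q}=1$ force $\mathrm{SO}_{\rm c}=0$. ∎

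Table I compares these results with the earlier protocols.

**Table I.** Storage overhead under perfect secrecy on $\mathscr A_{n,k}$.

| Protocol | General $k$ | $n=2k$ |
|---|---|---|
| Separate classical sharing [3] | $k$ | $n/2$ |
| Separate quantum sharing (bound from [7]) | at least $k/2$ | at least $n/4$ |
| Optimal classical DSSP (from [5]) | $\sigma$ | $2-2/m$ |
| Optimal DSSP on quantum nodes (Theorem 11) | $\max\{1,\sigma/2\}$ | $1$ |

## V. DSSP with Any Feasible Number of Users

Deleting users from the protocol of Theorem 9 need not preserve its properties, since their qudits protect other users' secrets. We therefore choose the access structure and the layout together. The following two lemmas are proved in Appendices A and B, respectively.

**Lemma 13.** There is an absolute constant $n_1$ such that the following holds. Let $n\ge n_1$, $3\le k<n/2$ and $\frac12\binom nk\le m\le\binom nk$. Then some family of $m$ distinct $k$-subsets of $[n]$ has a layout with $|V_j|=L=1$ in which every access set is matched.

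**Lemma 14.** Let $k\ge5$ and $\binom{2k}{k-1}<m\le\binom{2k}k$. Then some family of $m$ distinct $k$-subsets of $[2k]$ has a layout with $|V_j|=L=2k$ in which every access set is matched.

**Theorem 15.** There is an absolute constant $n_0$ such that the following holds for all $n\ge n_0$ and $2\le m\le\binom n{\lfloor n/2\rfloor}$. Let $k$ be the least integer with $m\le\binom nk$. Over any field with $q>\max\{m,2k\}$, there is a perfectly secure DSSP with $m$ users, $n$ nodes, access sets of size $k$, secret length $L\le2k$, and $\mathrm{SO}=1$.

*Proof.* By Lemmas 4 and 5, it suffices to give $m$ distinct $k$-sets and a layout with $|V_j|=L\le2k$ in which each of them is matched.

If $k\le2$, take any $m$ distinct $k$-sets, put $L=k$, and give each user one qudit at each of its nodes. For $k=1$ there are no crossing users. For $k=2$, pair the two qudits of each crossing user.

Suppose $k\ge3$. Let $n'$ be the least integer with $n'\ge2k$ and $m\le\binom{n'}k$. Then $n'\le n$, and we leave the other $n-n'$ nodes empty. Since $2^{n'}\ge m>\binom n{k-1}\ge n$, a large enough $n_0$ ensures that $n'\ge\max\{n_1,10\}$.

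If $n'>2k$, the minimality of $n'$ gives

$$m>\binom{n'-1}k=\Bigl(1-\frac k{n'}\Bigr)\binom{n'}k>\frac12\binom{n'}k,$$

and Lemma 13 applies. If $n'=2k$, then $k\ge5$ and $m>\binom n{k-1}\ge\binom{2k}{k-1}$, so Lemma 14 applies. ∎

## VI. Conclusion and Future Work

On quantum nodes, the maximum number of users can be served with perfect secrecy and no storage redundancy. For the access structure of all $k$-subsets we obtained the exact trade-off between classical and quantum storage, and for large $n$ we attained overhead one with every feasible number of users.

Several questions remain open. We have not computed $n_0$ in Theorem 15, and we do not know whether the restriction on $n$ is needed. Lemma 6 is a sufficient condition only, and no analogue of the characterization (3) is proved here for arbitrary access structures. For $3\le k<n/2<e<n$, we have not determined the least overhead that gives security against all sets of $e$ nodes. It would also be useful to have explicit sparse choices of $\Gamma$ over small fields.

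## Appendix A

*Proof of Lemma 13.* Let $M=\binom nk$ and $p=m/M\ge1/2$. Include each $k$-set $A$ independently with probability $p$, and independently place its single qudit at a uniform node $\pi(A)\in A$. The number of included sets is binomial with mode $m$, so it equals $m$ with probability at least $1/(M+1)$.

Fix a $k$-set $B$, a node $i\in B$ and a node $i'\in C$. Since $|V_j|=L$, we have $\theta_jx_{j,i}=x_{j,i}$. The left side of (9) is a sum of $N=\binom{n-2}{k-2}$ independent variables in $[-1,1]$, one for each $A\ni i,i'$:

$$\mathbf 1[A\text{ is included}]\left(\frac{\mathbf 1[\pi(A)=i']}{|A\cap B|}-\frac{\mathbf 1[\pi(A)=i]}{|A\cap C|}\right).$$

Its mean is $p\mu/k$, where

$$\mu=\sum_{A\ni i,i'}\frac1{|A\cap B|}-\sum_{A\ni i,i'}\frac1{|A\cap C|}.$$

Neither sum depends on the pair $(i,i')$. Adding the first over $i\in B$ counts the $k$-sets that contain $i'$ and meet $B$. Adding the second over $i'\in C$ counts the $k$-sets other than $B$ that contain $i$. With $d=\binom{n-1}{k-1}$ and $z=k/n$, it follows that

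$$\mu=\frac{d-\binom{n-k-1}{k-1}}k-\frac{d-1}{n-k}\ge\frac dk\left[1-(1-z)^{k-1}-\frac z{1-z}\right].$$

If $z\le1/4$, then, because $k\ge3$, the bracket is at least

$$2z-z^2-\frac{4z}3\ge\frac{5z}{12}\ge\frac1n.$$

If $z>1/4$, the bracket equals

$$\frac{n-2k}{n-k}-(1-z)^{k-1}\ge\frac4{3n}-\Bigl(\frac34\Bigr)^{n/4-1},$$

which is at least $1/n$ for large $n$. Since $N=d(k-1)/(n-1)\le dk/n$, in both cases $\mu\ge d/(kn)\ge N/k^2$.

The mean is thus at least $N/(2k^3)$. By Hoeffding's inequality [16], (9) fails with probability at most $\exp(-N/(8k^6))$. There are at most $Mn^2$ triples $(B,i,i')$, and $M+1\le n^k$. The probability of any failure is therefore less than $1/(M+1)$ if

$$N>8k^6(2k+2)\ln n.$$

This holds for all large $n$, uniformly in $k$. Indeed, for $k\le10$ we have $N\ge n-2$ and the right side is $O(\ln n)$. For $11\le k<n/2$ we have $N\ge\binom{n-2}9$ and the right side is $O(n^7\ln n)$.

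Some outcome consequently has exactly $m$ sets and satisfies every instance of (9). Lemma 6 completes the proof. ∎

## Appendix B

*Proof of Lemma 14.* Let $M=\binom{2k}k$. The hypothesis gives $m>kM/(k+1)\ge210$. Choose $\lfloor m/2\rfloor$ complementary pairs of $k$-sets and, if $m$ is odd, one further $k$-set $D$. Give every user two qudits at each of its nodes.

If $m$ is even, every node now holds $m$ qudits. If $m$ is odd, the nodes in $D$ hold $m+1$ and the others hold $m-1$. In that case, pair the nodes in $D$ bijectively with those outside $D$. For each pair, choose a user with access to both nodes, and move one of its qudits from the node in $D$ to the other node. Such a user exists, because the number of $k$-sets containing two given nodes is

$$\binom{2k-2}{k-2}=\frac{(k-1)M}{4k-2}>\frac M{k+1}>M-m.$$

In both cases every node ends with exactly $m$ qudits. At each node, all users with access to it have two qudits there, except possibly one user, who has one or three.

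Fix an access set $B$. Let $U$ and $U'$ be the qudits of crossing users located in $B$ and in $C$, respectively. We must match all of $U$ into $U'$. Only the access sets $B$ and $C$ can fail to cross. Hence $|U|=km-2k\le|U'|$, and every node holds between $m-3$ and $m$ qudits of $U\cup U'$.

We verify Hall's condition. Let $S\subseteq U$, and let $S'\subseteq U'$ consist of the qudits compatible with no member of $S$. For $i\in B$ and $i'\in C$, define

$$R_i=\bigcup_{u\in S,\ \nu(u)=i}(A_{o(u)}\cap C),\qquad R_{i'}=\bigcup_{v\in S',\ \nu(v)=i'}(A_{o(v)}\cap B).$$

The relations $i'\in R_i$ and $i\in R_{i'}$ cannot both hold, since they would give a compatible pair in $S\times S'$.

Draw $u\in U$ and $v\in U'$ independently and uniformly. We claim that, for every $i\in B$,

$$\Pr[u\in S\mid\nu(u)=i]\le\Pr[\nu(v)\in R_i].\tag{12}$$

Put $r=|R_i|$. If $r=0$ the left side is zero, and if $r=k$ the right side is one. Suppose $1\le r\le k-1$. The owner of a qudit of $S$ at node $i$ has an access set that contains $i$, lies in $B\cup R_i$, and differs from $B$. There are at most $\binom{k-1+r}{k-1}-1$ such owners. The ratio $\binom{k-1+r}{k-1}/r$ is nondecreasing in $r\ge1$, so the number of qudits of $S$ at node $i$ is at most

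$$2\binom{k-1+r}{k-1}\le\frac{2r}{k-1}\binom{2k-2}{k-1}=\frac{rkM}{(k-1)(2k-1)}\le\frac{r(k+1)m}{(k-1)(2k-1)}\le\frac{5rm}{6k}.$$

The last step uses $k\ge5$. The left side of (12) is therefore at most $5rm/(6k(m-3))$, and the right side is at least $r(m-3)/(km)$. Since $(1-3/m)^2\ge5/6$, the claim follows.

The same argument applies with $(B,U,S)$ and $(C,U',S')$ exchanged. Averaging the two forms of (12) gives

$$\frac{|S|}{|U|}+\frac{|S'|}{|U'|}\le\Pr[\nu(v)\in R_{\nu(u)}]+\Pr[\nu(u)\in R_{\nu(v)}]\le1,$$

because the two events are disjoint. The number of qudits in $U'$ compatible with a member of $S$ is thus

$$|U'|-|S'|\ge|S|\,\frac{|U'|}{|U|}\ge|S|.$$

By Hall's theorem, $B$ is matched. ∎
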